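\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}

\title{Elementary proofs of the regret bounds for bandits with probabilistic distortions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolla, Prashanth, Gopalan, Jagannathan, Fu and Marcus showed that their W-UCB algorithm has logarithmic regret in a $K$-armed bandit whose arms are valued through a H\"older-continuous distortion of probabilities. Their proof rests on the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's sharp constant. We give a self-contained proof of less than a page that needs no uniform control of the empirical distribution function. The estimation error is governed by an average of Bernoulli errors, and Jensen's inequality transfers the exponential moment bound from one such error to the average without loss. The algorithm and the leading constant are unchanged, and the additive constant improves. We also prove the matching lower bound, with the same constant, by one application of the Cauchy--Schwarz inequality in place of the Lai--Robbins theorem.
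\end{abstract}

\section{Introduction}
People buy both lottery tickets and insurance, although each loses money on average. Rank-dependent utility and cumulative prospect theory (CPT) \cite{tk} explain such choices by a weight function $w:[0,1]\to[0,1]$ that exaggerates rare events. A reward with distribution function $F$ is then worth
\begin{equation}\label{eq:mu}
\mu(F)=\int_0^\infty w(1-F(z))\,dz-\int_{-\infty}^0 w(F(z))\,dz ,
\end{equation}
which is called its weight-distorted reward. When $w$ is the identity, this is the mean.

In \cite{kolla} and its conference version \cite{gopalan}, the authors ask how quickly a bandit algorithm can learn which arm maximizes \eqref{eq:mu}. Their main result is a regret bound for the W-UCB algorithm \cite[Theorem~2]{kolla}, accompanied by a matching lower bound \cite[Theorem~3]{kolla}. We give simpler proofs of both. We do not treat their results on linear bandits or best arm identification.

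\subsection{Regret minimization under distorted probabilities}
The difficulty in analyzing W-UCB is that \eqref{eq:mu} depends nonlinearly on the whole of $F$. In \cite{kolla}, it is handled by bounding $\sup_z|\widehat F(z)-F(z)|$, where $\widehat F$ is the empirical distribution function. The tool is the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality in Massart's sharp form \cite{massart}, and the confidence widths of the algorithm are tuned to its exponent.

However, \eqref{eq:mu} is an integral, so only the \emph{average} of $|\widehat F(z)-F(z)|$ over $z$ matters. For a fixed $z$, this is the error made in estimating the bias of a coin. By convexity, an average obeys any exponential moment bound that its terms share, however dependent they are. This one step gives the average the same tail bound that Massart's theorem gives the supremum. A direct count of rounds then bounds the regret. Table~\ref{tab} compares the two routes. We use no result from the literature beyond the inequalities of Jensen, Markov and Cauchy--Schwarz and Fubini's theorem.

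\begin{table}[h]
\caption{Ingredients and constants in the two analyses.}
\label{tab}
\centering
\begin{tabular}{lll}
\toprule
 & \textbf{In \cite{kolla}} & \textbf{Here}\\\midrule
Estimation error & DKW--Massart theorem & Jensen's inequality and one Bernoulli variable\\
Failures of confidence intervals & Case analysis for each suboptimal arm & One count for all arms\\
Additive term in the regret & $(1+2\pi^2/3)KM$ & $(K+1)M$\\
Lower bound & Lai--Robbins theorem & Cauchy--Schwarz inequality\\\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
The use of the DKW inequality to estimate a CPT value originates in \cite[Proposition~2]{cptrl}, and it is also the proof reported in the survey \cite{survey}. The shortest proof of the DKW--Massart inequality that we know is Reeve's \cite{reeve}. It uses a reverse martingale, Doob's maximal inequality and a saddle-point lemma. Combined with \cite{kolla}, it gives the simplest earlier complete proof of the regret bound known to us. We need none of these steps.

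Nearest to our argument is the work of Prashanth and Bhat \cite{wass}. They bound the error in a CPT value through the Wasserstein distance $\int|\widehat F-F|$, and the deterministic inequality \eqref{eq:holder} below is essentially theirs. They then import concentration theorems for that distance. For $l$ samples from an interval of length $M$, the resulting confidence radius at level $\delta$ is $256M/\sqrt l+8M\sqrt{e\log(1/\delta)/l}$ (see \cite[Fact~2]{liang}), which is too large to justify the widths of W-UCB. Our argument gives $M\sqrt{\log(2/\delta)/(2l)}$.

The devices we use are classical. Hoeffding \cite[Section~5]{hoeffding} applied Jensen's inequality to the exponential moment of an average of dependent sums in his treatment of $U$-statistics, and the Bernoulli estimate below is a case of his lemma. Integrating pointwise bounds on $\widehat F-F$ is a standard way to estimate the mean Wasserstein distance \cite{bl}. The count of rounds is a form of the UCB argument in \cite{auer}. The change of measure in the lower bound is due to Lai and Robbins \cite{lr}, whose theorem has a short proof by the chain rule and data processing for relative entropy \cite{gms}. We use instead the second moment of a likelihood ratio, as in \cite{cr}. Our contribution is to observe that these devices suffice for the theorems of \cite{kolla}, with no loss in any constant.

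Section~\ref{sec:model} describes the model, Section~\ref{sec:alg} states the algorithm and the results, and Section~\ref{sec:concl} concludes. Complete proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:example} contains an example concerning the boundedness assumption.

\section{The $K$-armed bandit model}\label{sec:model}
There are $K\ge2$ arms with unknown distribution functions $F_1,\dots,F_K$. Let $Y_{k,i}\sim F_k$, for $1\le k\le K$ and $i\ge1$, be independent. The $i$th play of arm $k$ returns $Y_{k,i}$. Put
\[
\mu_k=\mu(F_k),\qquad \mu_*=\max_k\mu_k,\qquad \Delta_k=\mu_*-\mu_k .
\]
Several arms may be optimal. We write $I_m$ for the arm played in round $m$, and $T_k(n)$ for the number of plays of arm $k$ in the first $n$ rounds. The regret is
\[
R_n=\sum_{m=1}^n\Delta_{I_m}=\sum_{k=1}^K\Delta_kT_k(n).
\]

\section{The W-UCB algorithm and its guarantees}\label{sec:alg}
We treat estimation for a single arm first, and regret afterwards. Each result carries the number of its counterpart in \cite{kolla}.

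\subsection{Estimation of the weight-distorted reward}
The estimate of $\mu_k$ from $l$ samples is
\[
\widehat\mu_{k,l}=\mu(\widehat F_{k,l}),\qquad\text{where}\quad \widehat F_{k,l}(z)=\frac1l\sum_{i=1}^l\mathbf 1\{Y_{k,i}\le z\}.
\]
This is the quantity that \cite[Algorithm~1]{kolla} computes from the order statistics. We make two assumptions.

\smallskip
\noindent\textbf{(A1)} The function $w:[0,1]\to[0,1]$ has $w(0)=0$, $w(1)=1$ and $|w(x)-w(y)|\le L|x-y|^\alpha$ for all $x,y$, where $\alpha\in(0,1]$.

\noindent\textbf{(A2)} All rewards lie in a closed interval $J$ of length $M>0$, for instance $[0,M]$.

\begin{remark}\label{rem:range}
In \cite{kolla}, rewards are said to be ``bounded by $M$'', and the proof uses $\Delta_k\le M$. So $M$ is the length of the reward range, as in (A2). For rewards in $[-M,M]$, our results apply with $2M$ in place of $M$, in both the algorithm and the bounds. If the algorithm is left unadjusted on that larger range, the regret bound is false; see Appendix~\ref{app:example}.
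\end{remark}

\begin{theorem}[\textit{Concentration of the estimate}]\label{thm:conc}
Under (A1)--(A2), for every arm $k$, every $l\ge1$ and every $\epsilon>0$,
\[
\PP\big(|\widehat\mu_{k,l}-\mu_k|>\epsilon\big)\le2\exp\Big(-2l\Big(\frac{\epsilon}{LM}\Big)^{2/\alpha}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:conc}.
\end{proof}

\begin{remark}
The only probabilistic fact used is that $l\widehat F_{k,l}(z)$ is binomial for each fixed $z$. The joint law at different values of $z$, on which the DKW inequality depends, plays no part.
\end{remark}

\subsection{Upper and lower bounds on the regret}
Algorithm~\ref{alg} recalls W-UCB. Its confidence widths are
\[
\gamma_{m,l}=LM\Big(\frac{3\log m}{2l}\Big)^{\alpha/2}.
\]

\begin{algorithm}[h]
\caption{W-UCB \cite{kolla}}\label{alg}
\begin{algorithmic}
\State Use rounds $1,\dots,K$ to draw one sample from every arm.
\For{$m=K+1,K+2,\dots$}
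\State Give arm $k$ the index $U_k(m)=\widehat\mu_{k,l}+\gamma_{m,l}$, where $l=T_k(m-1)$.
\State Play an arm of largest index, breaking ties arbitrarily.
\EndFor
\end{algorithmic}
\end{algorithm}

The main result follows. It implies \cite[Theorem~2]{kolla}, which has the same sum and the larger additive term $(1+2\pi^2/3)KM$.

\begin{theorem}[\textit{Upper bound on the regret}]\label{thm:upper}
Under (A1)--(A2), W-UCB satisfies, for every $n\ge1$,
\[
\E R_n\le\sum_{k:\Delta_k>0}\frac{3(2LM)^{2/\alpha}\log n}{2\Delta_k^{2/\alpha-1}}+(K+1)M .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{corollary}[\textit{A bound free of the gaps}]\label{cor}
Under (A1)--(A2), W-UCB satisfies, for every $n\ge1$,
\[
\E R_n\le MK^{\alpha/2}\Big(\tfrac32(2L)^{2/\alpha}\log n+2\Big)^{\alpha/2}n^{1-\alpha/2}.
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

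We turn to the lower bound. Given $w$, call a possibly randomized algorithm \emph{consistent} if, on every instance with rewards in $\{0,M\}$, each suboptimal arm $k$ has $\E T_k(n)=o(n^a)$ for all $a>0$.

\begin{theorem}[\textit{Lower bound on the regret}]\label{thm:lower}
For every $\alpha\in(0,1]$ and $L\ge1$, there is a nondecreasing $w$ satisfying (A1), strictly increasing when $L=1$, with the following property. For any $\Delta_2,\dots,\Delta_K\in(0,M/2]$, there is an instance with rewards in $\{0,M\}$ and these gaps on which every consistent algorithm has
\[
\liminf_{n\to\infty}\frac{\E R_n}{\log n}\ge\sum_{k=2}^K\frac{(LM)^{2/\alpha}}{4\Delta_k^{2/\alpha-1}} .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}. The proof in \cite{kolla} invokes the Lai--Robbins theorem and then bounds a relative entropy by a $\chi^2$-divergence. The Cauchy--Schwarz inequality produces that $\chi^2$-divergence directly.
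\end{proof}

\begin{remark}
The lower bound in \cite{kolla} is stated for $L\le2^{\alpha-1}$. Since (A1) forces $L\ge w(1)-w(0)=1$, that range needs correcting, and Theorem~\ref{thm:lower} covers every admissible $L$. Its right-hand side increases with $L$, so the case $L=1$ also gives the inequality displayed in \cite[Theorem~3]{kolla} for every smaller $L$.
\end{remark}

\section{Conclusions}\label{sec:concl}
We proved the regret bound for W-UCB and the matching lower bound using only calculations with Bernoulli variables. Because the weight-distorted reward is an integral over thresholds, uniform convergence of the empirical distribution is not needed. Theorem~\ref{thm:conc} keeps the original constants, so the DKW inequality can also be removed from any other analysis that uses it only through that theorem.

\begin{thebibliography}{99}
\bibitem{tk} A.~Tversky and D.~Kahneman, ``Advances in prospect theory: Cumulative representation of uncertainty,'' \emph{J. Risk Uncertain.}, vol.~5, pp.~297--323, 1992.
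\bibitem{kolla} R.~K. Kolla, Prashanth~L.~A., A.~Gopalan, K.~Jagannathan, M.~C. Fu, and S.~I. Marcus, ``Bandit algorithms to emulate human decision making using probabilistic distortions,'' arXiv:1611.10283.
\bibitem{gopalan} A.~Gopalan, Prashanth~L.~A., M.~C. Fu, and S.~I. Marcus, ``Weighted bandits or: How bandits learn distorted values that are not expected,'' in \emph{Proc. AAAI}, 2017.
\bibitem{massart} P.~Massart, ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Ann. Probab.}, vol.~18, pp.~1269--1283, 1990.
\bibitem{cptrl} Prashanth~L.~A., C.~Jie, M.~C. Fu, S.~I. Marcus, and C.~Szepesv\'ari, ``Cumulative prospect theory meets reinforcement learning: Prediction and control,'' in \emph{Proc. ICML}, 2016, arXiv:1506.02632.
\bibitem{survey} V.~Y.~F. Tan, Prashanth~L.~A., and K.~Jagannathan, ``A survey of risk-aware multi-armed bandits,'' in \emph{Proc. IJCAI}, 2022, arXiv:2205.05843.
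\bibitem{reeve} H.~W.~J. Reeve, ``A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality,'' arXiv:2403.16651, 2024.
\bibitem{wass} Prashanth~L.~A. and S.~P. Bhat, ``A Wasserstein distance approach for concentration of empirical risk estimates,'' \emph{J. Mach. Learn. Res.}, vol.~23, 2022, arXiv:1902.10709.
\bibitem{liang} H.~Liang and Z.-Q. Luo, ``A distribution optimization framework for confidence bounds of risk measures,'' in \emph{Proc. ICML}, 2023, arXiv:2306.07059.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{bl} S.~Bobkov and M.~Ledoux, ``One-dimensional empirical measures, order statistics, and Kantorovich transport distances,'' \emph{Mem. Amer. Math. Soc.}, vol.~261, no.~1259, 2019.
\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Mach. Learn.}, vol.~47, pp.~235--256, 2002.
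\bibitem{lr} T.~L. Lai and H.~Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, vol.~6, pp.~4--22, 1985.
\bibitem{gms} A.~Garivier, P.~M\'enard, and G.~Stoltz, ``Explore first, exploit next: The true shape of regret in bandit problems,'' \emph{Math. Oper. Res.}, vol.~44, pp.~377--399, 2019.
\bibitem{cr} D.~G. Chapman and H.~Robbins, ``Minimum variance estimation without regularity assumptions,'' \emph{Ann. Math. Statist.}, vol.~22, pp.~581--586, 1951.
\end{thebibliography}

\appendices
\section{Proofs of the results in Section~\ref{sec:alg}}\label{app:proofs}
Two distribution functions $F,G$ of rewards in $J$ agree outside $J$. Subtracting the integrands in \eqref{eq:mu} and using (A1) gives
\begin{equation}\label{eq:diff}
|\mu(F)-\mu(G)|\le\int_J\min\big\{1,\;L|F(z)-G(z)|^\alpha\big\}\,dz .
\end{equation}
In particular, $\Delta_k\le M$ for every $k$.

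\subsection{Proof of Theorem~\ref{thm:conc}}\label{app:conc}
Put $\xi(z)=\widehat F_{k,l}(z)-F_k(z)$ and $D=\frac1M\int_J|\xi(z)|\,dz$. By \eqref{eq:diff} and the concavity of $x\mapsto x^\alpha$,
\begin{equation}\label{eq:holder}
|\widehat\mu_{k,l}-\mu_k|\le LMD^\alpha .
\end{equation}

Fix $z$ and let $p=F_k(z)$. Then $\xi(z)$ is the mean of $l$ independent centered Bernoulli($p$) variables, each with log moment generating function $\phi(u)=\log(1-p+pe^u)-pu$. We have $\phi(0)=\phi'(0)=0$ and $\phi''(u)=r(1-r)\le\frac14$, where $r=pe^u/(1-p+pe^u)$. Hence $\phi(u)\le u^2/8$, and for $s>0$,
\[
\E e^{\pm s\xi(z)}=e^{l\phi(\pm s/l)}\le e^{s^2/(8l)} .
\]

Now average over $z$. By the convexity of the exponential and Fubini's theorem,
\begin{equation}\label{eq:key}
\E e^{sD}\le\frac1M\int_J\E e^{s|\xi(z)|}\,dz\le\frac1M\int_J\E\big[e^{s\xi(z)}+e^{-s\xi(z)}\big]\,dz\le2e^{s^2/(8l)} .
\end{equation}
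Markov's inequality with $s=4lt$ gives $\PP(D>t)\le2e^{-2lt^2}$ for all $t>0$. Take $t=(\epsilon/(LM))^{1/\alpha}$ and apply \eqref{eq:holder}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Call a round $m>K$ \emph{good} if $|\widehat\mu_{k,l}-\mu_k|\le\gamma_{m,l}$ for all arms $k$ and all $1\le l<m$, and \emph{bad} otherwise. By Theorem~\ref{thm:conc}, each of these fewer than $Km$ inequalities fails with probability at most $2m^{-3}$. So the expected number of bad rounds is at most $2K\sum_{m>K}m^{-2}\le2$.

Suppose that a suboptimal arm $k$ is played in a good round $m\le n$, and let $l=T_k(m-1)$. For an optimal arm $k_*$,
\[
\mu_*\le U_{k_*}(m)\le U_k(m)\le\mu_k+2\gamma_{m,l}\le\mu_k+2\gamma_{n,l},
\qquad\text{so}\qquad
l\le u_k:=\frac32\Big(\frac{2LM}{\Delta_k}\Big)^{2/\alpha}\log n .
\]
Different plays of arm $k$ have different values of $l\ge1$. Therefore arm $k$ is played in at most $u_k$ good rounds up to time $n$.

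Every other suboptimal play occurs in a bad round or is one of at most $K-1$ initial plays. There are at most $K+1$ of these in expectation, and each costs at most $M$. Thus $\E R_n\le\sum_{k:\Delta_k>0}\Delta_ku_k+(K+1)M$, which is the claim.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}
Repeat the count above, charging $(\Delta_k/M)^{2/\alpha}\le1$ for a play of arm $k$. With Jensen's inequality, this gives
\[
n\Big(\frac{\E R_n}{nM}\Big)^{2/\alpha}\le\E\sum_{m=1}^n\Big(\frac{\Delta_{I_m}}{M}\Big)^{2/\alpha}\le K\cdot\tfrac32(2L)^{2/\alpha}\log n+K+1 .
\]
Use $K+1\le2K$ and solve for $\E R_n$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{The instance.} Let $v(x)=2^{-\alpha}-(\frac12-x)^\alpha$ on $[0,\frac12]$ and $v(x)=x^\alpha$ on $[\frac12,1]$. This function increases strictly from $0$ to $1$, and $v(y)-v(x)\le(y-x)^\alpha$ for $x\le y$. When $x$ and $y$ lie on the same side of $\frac12$, this is the subadditivity of $t\mapsto t^\alpha$. When $x\le\frac12\le y$, it reads
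\[
y^\alpha-(y-x)^\alpha\le(\tfrac12)^\alpha-(\tfrac12-x)^\alpha,
\]
which holds because $t\mapsto t^\alpha-(t-x)^\alpha$ is nonincreasing on $[x,\infty)$.

Let $w$ be the function $2^{-\alpha}+L(v-2^{-\alpha})$ with its values clipped to $[0,1]$. It is nondecreasing, satisfies (A1) since $L\ge1$, and equals $v$ when $L=1$. Also, $w(q)>w(\frac12)=2^{-\alpha}$ for all $q>\frac12$.

Let arm $k$ pay $M$ with probability $p_k$ and $0$ otherwise, where
\[
p_1=\tfrac12,\qquad p_k=\tfrac12-\Big(\frac{\Delta_k}{LM}\Big)^{1/\alpha}\in[0,\tfrac12)\quad(k\ge2).
\]
Since $\Delta_k/M\le\frac12\le2^{-\alpha}$, no clipping occurs at $p_k$. Hence $\mu_k=Mw(p_k)=\mu_1-\Delta_k$, as required.

\emph{The change of measure.} Fix $k\ge2$, $q\in(\frac12,1)$ and $a\in(0,1)$. Write $\PP$ for probabilities in the instance above, and $\QQ$ for those in the instance with $p_k$ replaced by $q$. Put
\[
\chi=\frac{(q-p_k)^2}{q(1-q)},\qquad t=\Big\lfloor\frac{(1-a)\log n}{\chi}\Big\rfloor,\qquad A=\{T_k(n)\le t\}.
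\]
Under $\QQ$, arm $k$ is the only optimal arm. For large $n$, Markov's inequality and consistency give
\[
\QQ(A)\le\frac{\sum_{j\ne k}\E_\QQ T_j(n)}{n-t}=o(n^{a-1}).
\]

To decide whether $A$ occurs, run the algorithm until it completes round $n$ or first requests $Y_{k,t+1}$. Thus $A$ is determined by $Y_{k,1},\dots,Y_{k,t}$, the samples of the other arms, and the algorithm's own randomness. The likelihood ratio $\Lambda=d\PP/d\QQ$ of these variables is a product of $t$ independent factors. Under $\QQ$, each factor has second moment
\[
\frac{p_k^2}{q}+\frac{(1-p_k)^2}{1-q}=1+\chi\le e^\chi .
\]
By the Cauchy--Schwarz inequality,
\[
\PP(A)^2=\big(\E_\QQ[\Lambda\mathbf 1_A]\big)^2\le e^{\chi t}\,\QQ(A)\le n^{1-a}\,\QQ(A)\longrightarrow0 .
\]
Since $\E T_k(n)\ge(t+1)(1-\PP(A))$, we obtain $\liminf_n\E T_k(n)/\log n\ge(1-a)/\chi$. Letting $a\downarrow0$ and $q\downarrow\frac12$ yields
\[
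\liminf_{n\to\infty}\frac{\E T_k(n)}{\log n}\ge\frac1{4(\frac12-p_k)^2}=\frac14\Big(\frac{LM}{\Delta_k}\Big)^{2/\alpha}.
\]
Multiply by $\Delta_k$ and sum over $k\ge2$.\hfill$\blacksquare$

\section{An example for Remark~\ref{rem:range}}\label{app:example}
We show that the condition $|Y_{k,i}|\le M$ cannot replace (A2). Take $w(p)=p$ and $L=\alpha=M=1$. Arm~1 pays $-1$ with probability $\frac14$ and $+1$ otherwise, while arm~2 always pays $0.48$. Then $\mu_1=0.5$ and $\Delta_2=0.02$.

For $n\ge3$, let $l=\lceil3\log n/(2\cdot1.48^2)\rceil$, so that $\gamma_{m,l}\le1.48$ for all $m\le n$. The first $l$ samples of arm~1 all equal $-1$ with probability $4^{-l}\ge\frac14n^{-0.95}$. On this event, once arm~1 has been played $l$ times, its index is at most $0.48$ through round $n$, whereas the index of arm~2 exceeds $0.48$. Hence $T_1(n)\le l$ on this event, and
\[
\E R_n\ge0.02\,(n-l)\,4^{-l}=\Omega(n^{0.05}).
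\]
So no logarithmic regret bound holds for W-UCB under that condition.

\end{document}
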